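# The resolvability threshold for minority communities in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small communities of a network can be recognizable as a group and yet impossible to tell apart from one another. Li and Peel recently described when spectral clustering resolves such *minority communities* in the stochastic block model. Here we ask when any algorithm can do so, at bounded average degree. We introduce the *visibility* $v<1$, which measures how well a path of minority nodes can be recognized as such. For two or three minority communities, any number of majority communities, any fixed ratio $p_{\rm in}/p_{\rm out}>1$ and a sufficiently small minority fraction, we determine the threshold exactly. An estimate with positive expected correlation exists if and only if $v$ times the signal-to-noise ratio of the isolated minority exceeds one, and it can then be found in polynomial time. This threshold lies strictly between the Kesten–Stigum threshold of the isolated minority and the spectral threshold. The case of three minority communities uses a recent preprint on the three-state channel. We also show that the spectral threshold is never sharp in the assortative model with unequal sizes and that, at large degree, making three of four equal communities slightly smaller can turn them from unresolvable to resolvable.

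## I. Introduction

Networks often contain a few large communities alongside several small ones. An observer interested in the small communities has two tasks: finding their nodes, and dividing those nodes correctly. In a sparse network the first task can never be completed without error, and its errors affect the second.

The stochastic block model (SBM) makes such questions precise. Decelle et al. [2] predicted that efficient detection of equal communities begins at the Kesten–Stigum (KS) threshold. Efficient algorithms do reach this threshold [4–6], and no algorithm does better for two communities [3] or for three [7, 8]. These results concern the first appearance of any information about the partition.

Li and Peel [1] studied a later transition. In an SBM with minority and majority communities, they found that Bethe Hessian clustering separates the minority communities from one another when an eigenvalue ratio $\lambda_4^2/\lambda_1$ exceeds one. In their experiments belief propagation (BP) succeeds earlier, at a boundary that they do not determine. At the other extreme, an oracle could delete the majority and leave a symmetric SBM with its own KS threshold. This raises our question: *exactly how much of the minority's internal structure does the majority hide?*

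We answer it for two or three minority communities, when the minority fraction is small enough in terms of $p_{\rm in}/p_{\rm out}$ and the number of communities. The majority multiplies the minority's signal-to-noise ratio by a factor $v<1$, defined through a product of random matrices. The main point is the converse: no algorithm, whatever its running time, recovers any of this loss. To our knowledge, no transition of this kind has previously been proved to coincide with a KS-type criterion at bounded degree.

Several earlier lines of work are close. Unequal and nested groups have been studied with the cavity method and numerically [2, 9–11], and our criterion is an instance of the cavity principle that a transition occurs where a BP fixed point becomes unstable. Removing large clusters to expose small ones was analyzed for denser graphs in [12]. Ding et al. [13] reach the two-community KS threshold despite a small fraction of corrupted nodes. Their result suggests that the oracle threshold is approached as the minority fraction vanishes, but it does not locate the threshold at a positive fraction. Weighted KS criteria appear for observed edge labels [14]. In our setting the weights must be inferred, and information about the minority's internal structure feeds back into them.

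Our proofs borrow the second-order analysis of tree recursions from Borgs et al. [15] and Sly [16]. They also use the contraction of BP at high signal, and its transfer to graphs, from Mossel, Neeman and Sly [17].

We first recall the model. We then define the visibility, state the threshold and prove impossibility. Next we give a matching algorithm, and finally we compare the result with the spectral threshold. The supporting estimates are in the appendices.

## II. Spectral threshold for minority communities

There is a set $\mathcal S$ of $q_s\ge2$ minority communities and a set $\mathcal B$ of $q_b\ge1$ majority communities, with $q=q_s+q_b$. Each of $n$ nodes receives an independent label $\sigma_u$ with law

$$\pi_i=\rho/q_s\quad(i\in\mathcal S),\qquad \pi_i=(1-\rho)/q_b\quad(i\in\mathcal B),$$

where $0<\rho<q_s/q$. Nodes are joined independently, with probability $p_{\rm in}=a/n$ if their labels agree and $p_{\rm out}=b/n$ otherwise. The parameters are known and do not depend on $n$. We assume $a>b>0$ and write $K=a/b$.

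Let $W_{ij}=b+(a-b)\mathbf 1\{i=j\}$. The expected degree $d_i=\sum_jW_{ij}\pi_j$ takes the value $d_s$ on $\mathcal S$ and $d_b>d_s$ on $\mathcal B$. The signal matrix $Q=\mathrm{diag}(\pi)W$ has largest eigenvalue $\lambda_1$. Put

$$\gamma=\frac{a-b}{q_s},\qquad d_*=\rho(b+\gamma),\qquad \theta=\frac{\gamma}{b+\gamma}=\frac{K-1}{K+q_s-1}.$$

Contrasts between minority communities have eigenvalue $\lambda_4=d_*\theta$. We keep this name when $q_b=1$. The spectral resolvability threshold of [1] is $\lambda_4^2/\lambda_1=1$.

Fix two minority labels $1,2$ and let $s_u=\mathbf 1\{\sigma_u=1\}-\mathbf 1\{\sigma_u=2\}$. We call the minority **resolvable** if some possibly randomized estimator $\hat s\in[-1,1]^n$, computed from the graph, satisfies

$$\liminf_{n\to\infty}\tfrac1n\,\mathbb E|\hat s^{\rm T}s|>0 .$$

Separating the minority from the majority does not suffice for this.

The minority in isolation is a symmetric SBM of mean degree $d_*$, with signal-to-noise ratio

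$$\kappa_*=d_*\theta^2=\lambda_4^2/d_* .$$

Its local limit is a Poisson($d_*$) Galton–Watson tree in which each child copies its parent's label with probability $\theta$ and otherwise draws a uniform label. Let $I_k(d_*,\theta)$ be the expected $\chi^2$-divergence from uniform of the root's posterior, given the tree and the labels of generation $k$. We use the following known result.

**Non-reconstruction.** *If $d_*\theta^2\le1$, then $I_k\to0$ as $k\to\infty$ in each of these cases: two labels [18]; three or four labels and $d_*$ above an absolute constant [7, Theorem 1.12]; three labels and any $d_*$ [8].*

The preprint [8] is needed only for $q_s=3$ in Theorem 1.

## III. Resolvability of minority communities

The neighborhood of a node in the full network converges to a Poisson tree [19]. Its root $o$ has label law $\pi$, and a node labeled $i$ has Poisson($W_{ij}\pi_j$) children labeled $j$. We write $|u|$ for depth and $\mathbb E_{\mathcal S}$ for expectation given $\sigma_o\in\mathcal S$.

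We repeatedly use the Mecke formula [20]. It evaluates an expected sum over tuples of distinct points of a Poisson process by adding those points to the process and integrating each against the intensity.

### A. Visibility of minority paths

Merge all minority labels into a single label $0$, and call the resulting labels $\tau_u$ *coarse*. Set $\pi_0=\rho$ and $d_0=d_s$. The coarse affinity matrix $\bar W$ has $\bar W_{00}=b+\gamma$, other diagonal entries $a$, and off-diagonal entries $b$. For a probability vector $p$ on coarse labels, let $w_i(p)=\sum_j\bar W_{ij}p(j)\in[b,a]$. The coarse BP update is

$$p_o(i)\propto\pi_ie^{-d_i}\prod_{u\text{ child of }o}w_i(p_u).\tag{1}$$

Adding one child changes each entry of $p_o$ by a factor between $1/K$ and $K$.

Consider the posterior of $\tau_o$ given the tree and all coarse labels at depth at least $k$. It is obtained by iterating (1) from the true coarse labels of generation $k$. As a backward martingale, it converges to a limit $\bar p_o$. Define $\bar p_u$ in the same way from the subtree of $u$, and put $\bar m_u=\bar p_u(0)\in(0,1)$.

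Let $F_u$ be the subtree of $u$ with every node marked by its $\bar p$. The limiting posterior of the coarse labels in any finite number of generations is a function of $F_o$, so it is also their posterior given $F_o$. In particular, the posterior probability that the entire path from $o$ to $u$ lies in the minority is

$$h_u=\bar m_o\prod_{u'\in(o,u]}t(\bar m_{u'}),\qquad t(m)=\frac{(b+\gamma)m}{b+\gamma m}.\tag{2}$$

The expected number of minority paths with $\ell$ nodes starting at $o$ is $\rho d_*^{\ell-1}$. We define the **visibility** $v$ by

$$V_\ell=\frac{\mathbb E\sum_{|u|=\ell-1}h_u^2}{\rho d_*^{\ell-1}},\qquad v=\lim_{\ell\to\infty}V_\ell^{1/\ell}.\tag{3}$$

One factor $h_u$ in (3) can be replaced by the indicator that the path lies in the minority. Thus $V_\ell$ is the average confidence with which a true minority path is recognized.

By the Mecke formula, the subtrees hanging off such a path are independent copies of the tree with a minority root. Hence

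$$V_\ell=\mathbb E\left[\frac{\bar W_{00}^{\ell-1}\prod_lp_l(0)}{\sum_{i_1,\dots,i_\ell}\prod_lp_l(i_l)\prod_{l<\ell}\bar W_{i_li_{l+1}}}\right],\tag{4}$$

where $p_1,\dots,p_\ell$ are independent copies of $\bar p_o$ given $\sigma_o\in\mathcal S$. The denominator is computed by a product of independent random matrices of order $q_b+1$.

Conditioning on the unlabeled tree alone defines a second visibility $v_0$ in the same way. Jensen's inequality gives $v_0\le v$.

**Lemma 1.** *The limit in (3) exists, and the following hold.*

1. *$K^{-1}v^\ell\le V_\ell\le Kv^\ell$, and likewise for $v_0$.*
2. *$K^{-2}\eta\le1-v\le K^2\eta$, where $\eta=\mathbb E_{\mathcal S}[1-\bar m_o]>0$.*
3. *For $f\ge0$ and $k\geq0$, the quantity $\mathbb E\sum_{|u|=k}h_u^2f(F_u)$ is within a factor $K^2$ of $\rho(d_*v)^k\,\mathbb E_{\mathcal S}[\bar m_of(F_o)]$.*

*Proof.* Cutting one edge of the path changes the ratio in (4) by a factor in $[1/K,K]$. So $KV_\ell$ is submultiplicative and $V_\ell/K$ is supermultiplicative, which gives the limit and part 1. Cutting the last edge and applying part 1 gives part 3.

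For part 2, write the ratio in (4) as the product over $l$ of the probability that $i_l=0$ given $i_1=\dots=i_{l-1}=0$. The conditional law of $i_l$ is $p_l$ reweighted by one factor from each side, and each factor varies by a ratio of at most $K$. The conditional probability that $i_l\ne0$ is therefore within a factor $K^2$ of $1-p_l(0)$. Independence gives $(1-K^2\eta)_+^\ell\le V_\ell\le(1-K^{-2}\eta)^\ell$. ∎

### B. Phase transition threshold for resolvability

Define

$$\kappa=v\,\kappa_*=v\,\lambda_4^2/d_* .$$

**Theorem 1.** *Fix $q_s\in\{2,3\}$, $q_b\ge1$ and $K>1$. There are $\rho_0,c>0$ such that the following hold for every $\rho\le\rho_0$ and every $a=Kb>0$.*

1. *If $\kappa\le1$, every estimator satisfies $\mathbb E|\hat s^{\rm T}s|=o(n)$.*
2. *If $\kappa>1$, the minority is resolvable in polynomial time.*
3. *The set of $a$ for which $\kappa>1$ is a half-line $(a_c,\infty)$. At $a=a_c$ we have $1<\kappa_*\le1+e^{-c/\rho}$.*

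In this regime, therefore, there is always a range of densities in which the minority could be resolved in isolation but not inside the network. The range is exponentially narrow in $1/\rho$.

In the rest of this section and in the appendices, $c$ and $C$ denote positive constants depending only on $q_s,q_b,K$, and we decrease $\rho_0$ as needed. Note that $\kappa_*\ge1$ implies $a>1/\rho$.

We first record that coarse inference is stable. Call a joint law of a label $\sigma\sim\pi$ and a coarse probability vector $p$ *accurate* if $\mathbb E[1-p(\tau)]\le\epsilon_0$. The constant $\epsilon_0>0$ is chosen in Appendix A, where we prove the next lemma.

**Lemma 2.** *Let $\rho\le\rho_0$ and $a\ge1/\rho$. Let $(\sigma,p,p')$ be a random triple in which both $p$ and $p'$ are accurate. Give the children of the root independent copies of $(p,p')$, conditioned on their labels, and apply (1) to each coordinate. Then*

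$$\mathbb E[1-p_o(\tau_o)\mid\sigma_o]\le e^{-ca}\le\epsilon_0,\qquad \mathbb E\|p_o-p_o'\|_1^2\le\tfrac14\,\mathbb E\|p-p'\|_1^2 .$$

Iterating from the true coarse labels shows that $\bar p$ is accurate and that $\eta\le e^{-ca}$. Lemma 1 then gives

$$1-e^{-c/\rho}\le v<1\qquad(a\ge1/\rho).\tag{5}$$

Moreover, $k$ iterations from any accurate start approximate $\bar p$ with mean square error at most $4^{1-k}$, uniformly in $a\ge1/\rho$. Hence each $V_\ell$ is continuous in $a$ on this range, and by Lemma 1(1) so is $v$.

Part 3 of Theorem 1 now follows from parts 1 and 2. Resolvability is monotone in $a$, because edges can be deleted at random. By continuity and (5), $\{a:\kappa>1\}$ is then a nonempty open half-line, and $\kappa_*=1/v$ at its endpoint.

### C. Impossibility at and below the threshold

We now reveal the *full* labels at depth at least $k$ and let $k\to\infty$. Let $\psi_u$ be the limiting posterior of $\sigma_u$, computed from its subtree. Let $p_u$ be the induced law on coarse labels, and put $m_u=p_u(0)$. Write

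$$\psi(i)=m\,(1+y(i))/q_s\qquad(i\in\mathcal S).$$

We use $\langle\cdot\rangle$ for the average over $\mathcal S$ and $\|y\|^2=\langle y^2\rangle$. By Appendix D, it suffices to show that $\kappa\le1$ forces $y=0$ almost surely.

Let $\Phi_u$ be $F_u$ with the marks $\psi$ added, and let $\mu$ be the law of $\Phi_o$. Permutations of $\mathcal S$ preserve $\mu$, fix $F$ and $p$, and permute the entries of $y$. Given $\sigma_o=j$, the law of $\Phi_o$ is $\psi(j)\mu/\pi_j$. Given $\sigma_o=i$, the children's $\Phi_u$ therefore form a Poisson process with intensity

$$\big(b+(a-b)\psi(i)\big)\mu=\begin{cases}w_i(p)\,\mu,&i\in\mathcal B,\\ w_0(p)\,(1+z(i))\,\mu,&i\in\mathcal S,\end{cases}\qquad z=\theta\,t(m)\,y.\tag{6}$$

Since $w_0(p)t(m)=(b+\gamma)m$, the total signal sent to a minority root is

$$\xi:=\int w_0(p)\|z\|^2d\mu=\kappa_*\,\mathbb E_{\mathcal S}\big[t(m)\|y\|^2\big].$$

As $t(m)>0$, our goal is to show $\xi=0$.

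Revealing every coarse label isolates the minority cluster of the root, so

$$\xi\le\kappa_*I_k(d_*,\theta)\quad\text{for all }k.\tag{7}$$

This settles the case $\kappa_*\le1$. In the remaining case,

$$1<\kappa_*\le1/v.\tag{8}$$

By (5), $d_*$ then tends to $\theta^{-2}$ as $\rho\to0$. Each $I_k$ is continuous in $d_*$, and $I_k(\theta^{-2},\theta)\to0$. Hence (7) makes $\xi$ as small as we wish by the choice of $\rho_0$.

Let $X_o=\mathbb E_{\mathcal S}[\|y_o\|^2\mid F_o]$, and let $X_u$ be the same function of $F_u$. Two effects compete at order $\xi^2$. Information is lost when signals from different children are combined. Information is also gained, because agreement among those signals helps to identify minority nodes. Appendices B and C quantify the two effects.

**Lemma 3.** *Let $q_s\in\{2,3\}$ and $\rho\le\rho_0$, and assume (8). There are nonnegative functions $g,e$ such that, almost surely,*

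$$X_o\le\sum_{u\text{ child of }o}\theta^2t(\bar m_u)^2X_u-g(F_o)+e(F_o),\tag{9}$$

*and*

$$\mathbb E_{\mathcal S}[\bar m g]\ge c\xi^2,\qquad \mathbb E_{\mathcal S}\,e\le C\xi^3+C\xi\sqrt{\mathbb E_{\mathcal S}(m-\bar m)^2}.$$

**Lemma 4.** *Under the same assumptions, $\mathbb E_{\mathcal S}(m-\bar m)^2\le e^{-c/\rho}\xi^2$.*

*Proof of Theorem 1(1).* Since $\bar m>0$, the law of $F_o$ given $\sigma_o\in\mathcal S$ is equivalent to its unconditional law. So (9) holds almost surely at every node. Put

$$\Sigma_k=\mathbb E\sum_{|u|=k}\theta^{2k}h_u^2X_u .$$

Apply (9) at each node of generation $k$, multiply by $\theta^{2k}h_u^2$, and use (2) and Lemma 1(3). This gives

$$\Sigma_{k+1}-\Sigma_k\ge\rho\kappa^k\big(K^{-2}\mathbb E_{\mathcal S}[\bar mg]-K^2\mathbb E_{\mathcal S}e\big)\ge c\rho\kappa^k\xi^2 .$$

The last step uses Lemmas 3 and 4 and the smallness of $\xi$ and $\rho$. Since $X$ is bounded, Lemma 1(3) also gives $0\le\Sigma_k\le C\rho\kappa^k$. Hence

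$$c\,\xi^2\sum_{j<k}\kappa^j\le C\kappa^k .$$

For $\kappa\le1$ this implies $ck\xi^2\le C$ for every $k$, so $\xi=0$. ∎

## IV. Resolving minority communities using spectral projections

We prove Theorem 1(2) together with a statement that needs no smallness assumption.

**Theorem 2.** *For all $q_s\ge2$, $q_b\ge1$, $\rho<q_s/q$ and $a>b>0$, the minority is resolvable in polynomial time if $v_0\kappa_*>1$.*

As in Massoulié's method [4], we start from a matrix indexed by the endpoints of paths. Our paths have constant length and are weighted by their posterior probability of lying in the minority. This matrix yields a subspace of small relative dimension that captures part of $s$. We then use reserved edges to reduce the dimension to a constant.

For Theorem 2, read $v$, $h$ and $\kappa$ below as their versions for the unlabeled tree. In that case $V_\ell$ is an increasing limit of continuous finite-depth quantities, so $v_0=\sup_\ell(V_\ell/K)^{1/\ell}$ is lower semicontinuous in the parameters. In both cases we can therefore fix $\epsilon>0$ so that $\kappa>1$ still holds when $(a,b)$ is multiplied by $1-\epsilon$. From now on $h$ and $\kappa$ refer to this thinned model. Constants in this section may depend on the model and on $\epsilon$.

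Let $S_R=\mathbb E\sum_{|u|=R}h_u^2$. Choose $D\ge2$ so that the number of nodes at distance $R$ from a given node has second moment at most $D^R$ for all $R\ge1$. Such a $D$ exists by comparison with a branching process of mean $a$. We choose the constants $L$, $R$ and $k$ below, in that order.

> **Algorithm 1: Resolving minority communities.**
>
> 1. Independently mark each edge $0$ with probability $1-\epsilon$, or $j\ge1$ with probability $\epsilon_j=\epsilon2^{-j}$. Let $G_0$ be the graph of edges marked $0$, and $A_j$ the adjacency matrix of those marked $j$.
> 2. For pairs at distance $R$ in $G_0$, estimate the path posterior by $\hat h_{uu'}\in[0,1]$, using BP to depth $R+k$ (Appendix E). Set the other entries to zero. Put $M=(\hat h+\hat h^{\rm T})/\sqrt{8S_R}$.
> 3. Pick a uniformly random power of two $x\in[1,D^R]$. Let $P_1$ project onto the eigenvectors of $M$ with eigenvalue above $x$. Put $\alpha=\operatorname{rank}(P_1)/n$ and $\beta_0=L\sqrt\alpha+L/(2x)$.
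> 4. For $j=1,\dots,\lceil\log_2n\rceil$, while $\operatorname{rank}P_j>64q$, let $P_{j+1}$ project onto the eigenvectors of $P_jA_jP_j/\epsilon_j$ whose eigenvalues exceed $\delta_j=(a-b)\beta_02^{-j-3}$ in absolute value.
> 5. Pick a uniformly random member of an orthonormal basis of the final subspace, or zero if that subspace is trivial. Multiply it by $\sqrt n/\Gamma$, where $\Gamma=32\sqrt{qx/L}$, and truncate its entries to $[-1,1]$.

*The first subspace.* Given the tree and all coarse labels, $s_os_u$ has mean $(2/q_s)\theta^{|u|}$ if the path to $u$ lies in the minority, and mean zero otherwise. Hence

$$\mathbb E\sum_{|u|=R}h_us_os_u=(2/q_s)\,\theta^RS_R .$$

Also $\theta^{2R}S_R\ge c\kappa^R$ by Lemma 1, so $S_R\geq1$ for large $R$. By Appendix E, for $k$ and then $n$ large enough,

$$\mathbb E\|M\|_F^2\le n,\qquad \mathbb E\,s^{\rm T}Ms\ge c\kappa^{R/2}n,\qquad \mathbb E\|Ms\|_2^2\le D^Rn .$$

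For any cutoff $x>0$ in step 3, write $\alpha(x)=\operatorname{rank}(P_1)/n$ and $\beta(x)=\|P_1s\|_2^2/n\le1$. Then

$$\mathbb E\alpha(x)\le x^{-2},\qquad \mathbb E\beta(x)\le D^Rx^{-2},\qquad \int_0^\infty\mathbb E\beta(x)\,dx\ge c\kappa^{R/2}.$$

The ranges $x<1$ and $x>D^R$ each contribute at most one to the integral. Since $\beta$ is nonincreasing, the remainder is at most the sum of $x\,\mathbb E\beta(x)$ over the $O(R)$ permitted powers of two.

Given $L$, we may thus choose $R$ so that one of these has $\mathbb E\beta(x)\ge2L/x$. For that cutoff, $\mathbb E[\beta-L\sqrt\alpha]\ge L/x$, so $\beta\ge\beta_0$ with probability at least $L/(2x)$. Consequently the event

$$\|P_1s\|_2^2\ge\beta_0n\tag{10}$$

has probability bounded away from zero.

*Reducing the dimension.* The $n\times n$ matrix $\Omega_{uu'}=W_{\sigma_u\sigma_{u'}}/n$ has rank at most $q$ and satisfies

$$\Omega\succeq\frac{a-b}{2n}\,ss^{\rm T}.\tag{11}$$

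Condition on the labels and on everything used before round $j$. Suppose that at most $an$ edges have been seen, which holds in all rounds with probability $1-o(1)$.

The entries of $E_j=A_j/\epsilon_j-\Omega$ above the diagonal are then independent, with variance at most $2a/(\epsilon_jn)$. Their means are $O(1/n)$ on the diagonal and on previously seen edges, and $O(1/n^2)$ elsewhere. So $\mathbb E(\phi^{\rm T}E_j\phi')^2\le C/(\epsilon_jn)$ for fixed unit vectors $\phi,\phi'$.

Let $r_j=\operatorname{rank}P_j$, and let $\Pi_j$ project onto the range of $P_j\Omega P_j$. Summing over orthonormal bases gives

$$\mathbb E\|P_jE_jP_j\|_F^2\le\frac{Cr_j^2}{\epsilon_jn},\qquad \mathbb E\|P_jE_j\Pi_j\|_F^2\le\frac{Cqr_j}{\epsilon_jn}.$$

Call round $j$ *good* if these two squared norms are at most $\delta_j^2r_j/64$ and $\delta_j^2$, respectively. By Markov's inequality, it fails to be good with probability at most $Cr_j/(n\epsilon_j\delta_j^2)$.

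In a good round, Weyl's inequality for singular values gives $r_{j+1}\le q+r_j/64\le r_j/32$. After $j-1$ good rounds, $r_j\le32^{1-j}\alpha n$. Since $\beta_0^2\ge L^2\alpha$, the failure probability in round $j$ is then at most $C4^{-j}/L^2$, with $C$ independent of $R$, $k$ and $L$. We choose $L$ so that these bounds sum to at most $1/2$.

A good round also discards little of $s$. With $\Delta=P_j-P_{j+1}$, Eq. (11) gives

$$\frac{a-b}{2n}\|\Delta s\|_2^2\le\|\Delta\Omega P_j\|_{\rm op}=\|\Delta\Omega\Pi_j\|_{\rm op}\le\|\Delta A_jP_j/\epsilon_j\|_{\rm op}+\|P_jE_j\Pi_j\|_{\rm op}\le2\delta_j .$$

The total loss in $\|P_js\|_2^2$ is thus at most $\sum_j\beta_0n2^{-j-1}=\beta_0n/2$.

Together with (10), this shows that with probability bounded away from zero the final projector $P$ has rank at most $64q$ and $\|Ps\|_2^2\ge Ln/(4x)$. Some basis vector, scaled to a vector $\phi$ of norm $\sqrt n$, then has $|\phi^{\rm T}s|\ge2n/\Gamma$. Truncating $\phi$ at $\pm\Gamma$ changes this by at most $\|\phi\|_2^2/\Gamma=n/\Gamma$. So step 5 achieves $|\hat s^{\rm T}s|\ge n/\Gamma^2$ with probability bounded away from zero. This proves Theorem 1(2) and Theorem 2. ∎

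## V. Comparison of thresholds

### A. The spectral threshold is never sharp

In the setting of Theorem 1, the critical average degree is of order $1/\rho$. Since $b\le\lambda_1\le a$, the spectral condition requires degree of order $1/\rho^2$. A gap persists at every minority fraction.

**Proposition 3.** *For all parameters allowed in Theorem 2, $v_0\kappa_*>\lambda_4^2/\lambda_1$. Every point with $\lambda_4^2=\lambda_1$ therefore has a neighborhood in which the minority is resolvable in polynomial time.*

*Proof.* Fix $0<x\le1$. For $|u|=R$, let $N_u$ count the children of nodes on the path to $u$ that are not themselves on that path. With $h$ computed from the unlabeled tree, the Mecke formula gives

$$\mathbb E\sum_{|u|=R}h_ux^{N_u}=\rho d_*^Re^{(R+1)d_s(x-1)},\qquad \mathbb E\sum_{|u|=R}x^{2N_u}=O(\lambda(x)^R),$$

where $\lambda(x)$ is the Perron root of $\mathrm{diag}(e^{d_i(x^2-1)})Q$. Applying Cauchy–Schwarz and letting $R\to\infty$, we obtain

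$$v_0\kappa_*\ge\lambda_4^2\,e^{2d_s(x-1)}/\lambda(x).$$

At $x=1$ the right side equals $\lambda_4^2/\lambda_1$. Its logarithmic derivative there is $2d_s-2\sum_i\omega_id_i$, where $\omega$ is the strictly positive probability vector formed from the left and right Perron vectors. This is negative because $d_b>d_s$, so taking $x$ slightly below one gives strict inequality. The last claim follows from lower semicontinuity and Theorem 2. ∎

### B. Smaller communities can be easier to resolve

The phase diagrams of [1] fix the average degree $d$ and vary $\rho$ and $p_{\rm in}-p_{\rm out}$. Reducing $\rho$ weakens $\lambda_4$, but it can increase the visibility by enough to compensate.

**Proposition 4.** *Let $q_s=3$, $q_b=1$ and $(a-b)^2=16(1-\varepsilon)d$. For every sufficiently small $\varepsilon>0$ and all $d$ large enough in terms of $\varepsilon$, the communities in $\mathcal S$ are not resolvable at $\rho=3/4$, but are resolvable in polynomial time at $\rho=3/4-\varepsilon$.*

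*Proof.* At $\rho=3/4$ there are four equal communities with signal-to-noise ratio $1-\varepsilon$. Non-reconstruction and Appendix D give the first claim.

For $\rho=3/4-\varepsilon$ we use a Gaussian limit of BP, as in [21]. Let $m$ now be the posterior probability of a minority root given the unlabeled tree. This posterior satisfies (1). Take any sequence $d\to\infty$ along which $\operatorname{Var}(m)/(\rho(1-\rho))$ has a limit $x$.

With $j$ the majority label, $w_0-w_j=\frac43(a-b)(m-\frac34)$. Given $\tau_o$, the log-likelihood ratio in (1) is a shifted compound Poisson variable with jumps $O(d^{-1/2})$. It converges to a Gaussian whose variance is $\lim\mathbb E(w_0-w_j)^2/d$ and whose mean is plus or minus half that variance.

In the limit, then, $m$ is the posterior for an observation $\sqrt T\,\Xi+\mathcal N(0,1)$, where $\Xi$ is the standardized minority indicator and

$$T=\tfrac{256}9(1-\varepsilon)\rho(1-\rho)\big[\rho(1-\rho)x+\varepsilon^2\big]=Ax+B .$$

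Here $A=1+\frac{13}3\varepsilon+O(\varepsilon^2)$ and $0<B=O(\varepsilon^2)$. The quantity $x$ is the variance of the posterior mean of $\Xi$. Its low-signal expansion [22] is

$$x=T-\big(1-\tfrac12(\mathbb E\Xi^3)^2\big)T^2+O(T^3),\qquad(\mathbb E\Xi^3)^2=\tfrac43+O(\varepsilon).$$

Suppose $x\le12\varepsilon$. Then $0<T\le12\varepsilon+O(\varepsilon^2)$, and the expansion gives $Ax/T\ge1+\varepsilon/3-O(\varepsilon^2)>1$. This contradicts $T>Ax$, so $x>12\varepsilon$.

Finally, Lemma 1 gives $v_0\ge\mathbb E[m^2]/(\rho K)$, and $K\to1$. Hence

$$\liminf v_0\kappa_*\ge\tfrac{16}9(1-\varepsilon)\big[\rho^2+\rho(1-\rho)x\big]\ge1+\tfrac\varepsilon3-O(\varepsilon^2)>1,$$

and Theorem 2 applies. ∎

## VI. Conclusion

For two or three sufficiently small minority communities, the effect of the majority on the resolvability threshold is captured by one number, the visibility of minority paths. The condition $v\lambda_4^2/d_*>1$ is necessary for every algorithm and sufficient for an efficient one. In this regime, almost all of the gap between the oracle and spectral thresholds is due to the spectral method, and an exponentially small but positive part is unavoidable.

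Our converse does not cover all minority fractions, and $\rho_0$ is not explicit. It also stops at $q_s=3$, because the coefficient $(q_s-4)/(q_s-1)$ in Appendix B must be negative. For $q_s=4$ that coefficient vanishes, and it would be interesting to know whether the feedback in Lemma 4 then makes the transition discontinuous. Finally, we prove a positive expected correlation for Algorithm 1, and do not claim success with probability tending to one.

## Appendix A: Stability of the coarse posterior

Here we prove Lemma 2. Condition on $\sigma_o$ and let $i=\tau_o$. For $j\ne i$, put

$$L_j=\log\frac{p_o(i)}{p_o(j)}=\log\frac{\pi_i}{\pi_j}-d_i+d_j+\sum_u\log\frac{w_i(p_u)}{w_j(p_u)}.$$

If each $p_u$ were the point mass at $\tau_u$, the mean of $L_j$ would be

$$\log\frac{\pi_i}{\pi_j}+\sum_l\pi_l\Big(\bar W_{il}\log\frac{\bar W_{il}}{\bar W_{jl}}-\bar W_{il}+\bar W_{jl}\Big).$$

Every summand is nonnegative. At least one of $i,j$ is a majority label $l$, and its summand is at least $ca$. Also $\log(\pi_i/\pi_j)\ge\log\rho\ge-\log a$.

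Children labeled $l$ arrive at rate at most $a\pi_l$, and $\log(w_i/w_j)$ is $C$-Lipschitz. Replacing the point masses by accurate messages therefore changes the mean by at most $Ca\epsilon_0$. Choosing $\epsilon_0$ and then $\rho_0$ small gives $\mathbb EL_j\ge ca$.

The jumps of $L_j$ are bounded by $\log K$ and have total rate at most $a$. For a small constant $r\in(0,1)$, it follows that

$$\mathbb E\,p_o(j)\le\mathbb Ee^{-rL_j}\le e^{-rca+Cr^2a}\le e^{-c'a}.$$

Summing over $j\ne i$ proves the first claim.

For the second claim, interpolate linearly between $p_u$ and $p_u'$. The interpolated messages remain accurate. Differentiating (1) along the interpolation gives

$$\|\dot p_o\|_1\le C\,(1-p_o(i))\sum_u\|p_u-p_u'\|_1 .$$

Adding a child multiplies $1-p_o(i)$ by at most $K$. Squaring, and using the Mecke formula and the first claim, we obtain

$$\mathbb E\|\dot p_o\|_1^2\le C(a+a^2)e^{-ca}\,\mathbb E\|p-p'\|_1^2 .$$

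The prefactor is at most $1/4$ for small $\rho_0$. Integrating along the interpolation completes the proof. ∎

## Appendix B: Loss from combining signals

Here we prove Lemma 3. We first combine two signals, then all the children, and finally compare the resulting weights with those in (9).

*Two signals.* Let $\mathcal Y=\{y:\langle y\rangle=0,\ y\ge-1\}$. For $y\in\mathcal Y$ and $z\in\theta\mathcal Y$, put $r=\langle yz\rangle$ and

$$y\oplus z=\frac{y+z+yz-r}{1+r},$$

with products taken entrywise. Note that $1+r=\langle(1+y)(1+z)\rangle\ge1-\theta$. For $k=2,4$, let $f_k(y,z)$ be the average, over permutations of the entries of $z$, of

$$(1+r)\|y\oplus z\|^k-\|y\|^k-\|z\|^k .$$

The function $f_k$ is smooth and vanishes when either argument does. It is invariant under permuting either argument. There is no nonzero invariant linear form on mean-zero vectors, so the derivative of $f_k$ in $y$ vanishes at $y=0$, and likewise for $z$. Taylor's theorem in each argument now gives $|f_k|\le C\|y\|^2\|z\|^2$. It also shows that $f_2$ differs from its part of bidegree $(2,2)$ by at most $C\|y\|^2\|z\|^2(\|y\|+\|z\|)$.

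Expanding $(\langle(y+z+yz)^2\rangle-r^2)/(1+r)$ shows that this part is the average of $\langle y^2z^2\rangle-3r^2$. The averages of $\langle y^2z^2\rangle$ and $r^2$ are $\|y\|^2\|z\|^2$ and $\|y\|^2\|z\|^2/(q_s-1)$. The coefficient is therefore $(q_s-4)/(q_s-1)$, as in [16], and it is at most $-1/2$ for $q_s\le3$. Hence

$$f_2\le-\tfrac14\|y\|^2\|z\|^2+C\big(\|y\|^4\|z\|^2+\|y\|^2\|z\|^4\big).\tag{B1}$$

*All children.* Condition on $\sigma_o\in\mathcal S$ and on $F_o$, with the children listed in random order. Define the probability measures

$$\nu_j=\frac{w_0(p)}{w_0(\bar p_j)}\,\mu(\,\cdot\mid F=F_j),$$

which are invariant under permutations of $\mathcal S$. By (6), the law of $(\Phi_1,\dots,\Phi_j)$ is $\Lambda_j\,\nu_1\otimes\dots\otimes\nu_j$, where $\Lambda_j=\langle\prod_{l\le j}(1+z_l)\rangle$.

Let $y_{(j)}=z_1\oplus\dots\oplus z_j$, with $y_{(0)}=0$. The last of these vectors is $y_o$, and $\Lambda_j=\Lambda_{j-1}(1+\langle y_{(j-1)}z_j\rangle)$.

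Write $X_{(j)},Y_{(j)}$ for the conditional second and fourth moments of $\|y_{(j)}\|$. Write $Z_j,U_j$ for those of $\|z\|$ under $\nu_j$. The bounds $|f_k|\le C\|y\|^2\|z\|^2$ give

$$|X_{(j)}-X_{(j-1)}-Z_j|+|Y_{(j)}-Y_{(j-1)}-U_j|\le CX_{(j-1)}Z_j .$$

With $\Pi=\prod_j(1+CZ_j)$, induction yields $X_{(j)}\le\Pi\sum_{l\le j}Z_l$, and then

$$\Big|X_{(j)}-\sum_{l\le j}Z_l\Big|+\Big|Y_{(j)}-\sum_{l\le j}U_l\Big|\le C\Pi\sum_{l<l'\le j}Z_lZ_{l'} .\tag{B2}$$

Summing (B1) over the children and inserting these bounds gives

$$X_o\le\sum_jZ_j-g+e_1,\tag{B3}$$

where

$$g=\tfrac14\sum_{l<j}Z_lZ_j,\qquad e_1=C\Pi\Big(\sum_{l\ne j}U_lZ_j+\sum_{l<l'<j}Z_lZ_{l'}Z_j\Big).$$

Given $\sigma_o\in\mathcal S$, the $F_j$ form a Poisson process with $\mathbb E_{\mathcal S}\sum Z_j=\xi$ and

$$\zeta:=\mathbb E_{\mathcal S}\sum_jU_j\le\kappa_*\theta^2\,\mathbb E_{\mathcal S}\|y\|^4 .$$

The $Z_j$ are bounded and $\mathbb E_{\mathcal S}\Pi=e^{C\xi}\le C'$. So (B2) and the Mecke formula give $\mathbb E_{\mathcal S}\|y\|^4\le\zeta+C\xi^2$. By (5) and (8), $\kappa_*\theta^2\le(1+\theta^2)/2<1$ for small $\rho_0$. It follows that

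$$\mathbb E_{\mathcal S}\|y\|^4\le C\xi^2,\qquad \zeta\le C\xi^2,\qquad \mathbb E_{\mathcal S}e_1\le C\xi^3 .\tag{B4}$$

Adding two children reduces $\bar m_o$ by a factor of at most $K^2$. The Mecke formula therefore also gives

$$\mathbb E_{\mathcal S}[\bar mg]\ge\frac{(1-\eta)\,\xi^2}{8K^2}\ge c\xi^2 .$$

*The weights.* The identity $w_0(p)t(m)=(b+\gamma)m$ gives

$$Z_j=\theta^2t(\bar m_j)\,\mathbb E_{\mathcal S}\big[t(m)\|y\|^2\mid F=F_j\big].$$

Hence $\sum_jZ_j\le\sum_j\theta^2t(\bar m_j)^2X_j+e_2$, where

$$e_2=\sum_j\theta^2t(\bar m_j)\,\mathbb E_{\mathcal S}\big[|t(m)-t(\bar m)|\,\|y\|^2\mid F=F_j\big].$$

The same identity gives $\mathbb E_{\mathcal S}e_2=\kappa_*\mathbb E_{\mathcal S}[|t(m)-t(\bar m)|\,\|y\|^2]$. Since $t$ is $K$-Lipschitz, Cauchy–Schwarz and (B4) bound this by $C\xi\sqrt{\mathbb E_{\mathcal S}(m-\bar m)^2}$. Substituting into (B3) and taking $e=e_1+e_2$ proves the lemma. ∎

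## Appendix C: Feedback on the coarse posterior

Here we prove Lemma 4. Let $\tilde p$ be the result of applying (1) to the children's messages $p_u$, and put $\tilde m=\tilde p(0)$. For each coarse label $i$, let $\mathcal P_i$ be the law of a Poisson process with intensity $w_i(p)\mu$. Put $\tilde{\mathcal P}=\sum_i\pi_i\mathcal P_i$, so that $\tilde p(i)=\pi_i\,d\mathcal P_i/d\tilde{\mathcal P}$.

By (6), the true law of the children is $N\tilde{\mathcal P}$, where

$$N=\tilde m\Lambda+1-\tilde m,\qquad \Lambda=\Big\langle\prod_u(1+z_u)\Big\rangle .$$

The true posterior satisfies $m_o=\tilde m\Lambda/N$ and $\|p_o-\tilde p\|_1=2|m_o-\tilde m|$. Using $N\ge1-\tilde m$, we get

$$\mathbb E(m_o-\tilde m)^2=\int\frac{\tilde m^2(1-\tilde m)^2(\Lambda-1)^2}{N}\,d\tilde{\mathcal P}\le\sum_{j\in\mathcal B}\int\sqrt{\tilde m\,\tilde p(j)}\,(\Lambda-1)^2d\tilde{\mathcal P}.$$

The measure $\sqrt{\tilde m\,\tilde p(j)}\,\tilde{\mathcal P}$ is a multiple of the law of a Poisson process with intensity $\sqrt{w_0w_j}\,\mu$. Its total mass is

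$$\sqrt{\rho\pi_j}\,\exp\Big(-\tfrac12\int(\sqrt{w_0}-\sqrt{w_j})^2d\mu\Big)\le e^{-(\sqrt{d_b}-\sqrt{d_s})^2/2}\le e^{-ca}.$$

Let $\xi'=\int\sqrt{w_0w_j}\,\|z\|^2d\mu\le\sqrt K\xi$. Under that Poisson law, permutation symmetry shows that $\Lambda$ has mean one and second moment

$$\frac1{q_s}e^{\xi'}+\frac{q_s-1}{q_s}e^{-\xi'/(q_s-1)}\le1+C\xi^2 .$$

The terms linear in $\xi'$ cancel. Hence $\mathbb E\|p_o-\tilde p\|_1^2\le Ce^{-ca}\xi^2$.

The message $p$ is accurate, because

$$\mathbb E\,p(\tau)=\mathbb E\|p\|_2^2\ge\mathbb E\|\bar p\|_2^2=\mathbb E\,\bar p(\tau).$$

We may thus apply Lemma 2 to the pair $(p,\bar p)$, whose outputs are $(\tilde p,\bar p_o)$. With $\Delta^2=\mathbb E\|p_o-\bar p_o\|_1^2$, the triangle inequality gives $\Delta\le\Delta/2+Ce^{-ca}\xi$. Finally $\mathbb E_{\mathcal S}(m-\bar m)^2\le\Delta^2/\rho$ and $a\ge1/\rho$, which proves the lemma. ∎

## Appendix D: From the tree to the network

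Here we show that $y=0$ implies $\mathbb E|\hat s^{\rm T}s|=o(n)$, following the argument of [3]. The argument also covers $\rho=q_s/q$. For the graph $G$ and distinct nodes $u,u'$,

$$\mathbb E(\hat s^{\rm T}s)^2\le n+n^2\,\mathbb E\big|\mathbb E[s_us_{u'}\mid G]\big| .$$

Let $B$ be the set of nodes at distance less than $k$ from $u$, and reveal all labels outside $B$. This can only increase the last expectation. With probability $1-o(1)$, we have $u'\notin B$, the ball of radius $k$ is a tree with at most $\log n$ nodes, and the revealed label frequencies are within $n^{-1/3}$ of $\pi$.

On this event, the non-edges meeting $B$ contribute a factor $(1+o(1))\prod_{x\in B}e^{-d_{\sigma_x}}$ to the posterior of the labels in $B$, uniformly in those labels. The other factors are the priors and the affinities of the edges. So the posterior agrees, up to a factor $1+o(1)$, with the tree posterior given generation $k$.

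Letting $n\to\infty$ and then $k\to\infty$ gives

$$\limsup_n\mathbb E\big|\mathbb E[s_us_{u'}\mid G]\big|\le\mathbb E|\psi_o(1)-\psi_o(2)|=0 .\qquad\blacksquare$$

## Appendix E: Computing the path posteriors

Here we construct the matrix $\hat h$ of Algorithm 1. All parameters refer to $G_0$. We show that the labeled ball of radius $R$ around $u$, together with the row $\hat h_{u\cdot}$, converges in law to the first $R$ generations of the tree together with $h$. The limit is taken as $n\to\infty$ and then $k\to\infty$. The expectations used in Section IV then converge too, because the number of nodes at distance $R$ has bounded second moment.

For each $u$, explore the edges meeting the set $B$ of nodes at distance less than $R+k$. Set the row to zero unless these edges form a tree with at most $\log n$ nodes. Otherwise, place initial messages at distance $R+k$, iterate (1) towards $u$, and evaluate (2).

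For Theorem 2, the initial messages are the prior. Local convergence and martingale convergence then give the claim.

For Theorem 1 we need an accurate start. We use [23, Theorem 1.1]: in a graph with independent edges of probability at most $a/n$, deleting the edges at nodes of degree above $2a$ leaves an adjacency matrix within $C\sqrt a$ of the original expectation in operator norm, with probability $1-o(1)$. Its best rank-$q$ approximation is therefore within $C\sqrt a$ of $\Omega$ in Frobenius norm.

In $\Omega$, the row of a majority node is at distance at least $10r$ from the row of any node with a different label, where $r=ca/\sqrt n$. All but $Cn/a$ of the approximate rows are within $r$ of their true values. Repeat the following $q_b$ times: choose an approximate row whose ball of radius $2r$ contains the most unassigned rows, and give those rows a new majority label. Label the remaining nodes arbitrarily.

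Each chosen ball contains well-approximated rows from only one majority community. By maximality, it captures all but $C(\rho+1/a)n$ nodes of a community not chosen before. Up to a permutation of $\mathcal B$, the fraction of errors is thus at most $C\rho\le\epsilon_0/2$.

To make the errors independent of the explored tree, we remove that tree first, as in [17]. Delete $B$, together with enough uniformly chosen nodes outside the ball that exactly $\lfloor\log n\rfloor$ nodes are deleted. Rename the remaining nodes at random and cluster them as above. At distance $R+k$, use point masses at the estimated labels as initial messages.

Given the labeled ball, the edges among the retained nodes are unexplored. The labels outside the ball are independent with law $\pi+O(\log n/n)$. The retained label counts are therefore within $o(1)$, in total variation, of a multinomial law that does not depend on the ball. Hence the table counting pairs of true and estimated labels is asymptotically independent of the ball.

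Given that table, the estimated labels are exchangeable within each true community. On the boundary of the ball they are therefore asymptotically independent given the true labels, with an accurate law after permuting $\mathcal B$. Such a permutation does not affect $\hat h$.

Lemma 2 now shows that the messages at depth $R$ converge to $\bar p$ as $k\to\infty$, uniformly over these tables. Since $h$ is a continuous function of those messages, the claim follows. ∎
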